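# When does fast boosting need a randomized bandit?

Claude

*Autonomous unpublished manuscript*

## Abstract

AdaBoost can be accelerated by splitting the base classifiers into $M$ subsets and searching one subset per iteration. The weak-to-strong-learning theorem for this scheme selects the subsets with a randomized bandit, and assumes that one subset is a weak learner on its own. In this paper we ask when the randomization is needed. Suppose that $k$ unknown subsets jointly provide an edge $\rho$ on $n$ examples, and let $T=\rho^{-2}\log n$. For fixed $k$, a randomized bandit needs $O(T+M\log M)$ calls to the base learner. For $k=1$ a deterministic rule does as well. For every fixed $k\ge2$, we show that the deterministic complexity is
$$T+M(\log n)^{1-1/k}/\rho$$
up to a factor of order $(\log\frac1\rho)^{1/k}$, when the base learner returns the best classifier of a subset. Two cooperating subsets are therefore enough to make randomization polynomially faster than every deterministic booster. If the base learner need not be exact, the deterministic complexity is $\Theta(kT+MT^{1-1/k})$.

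## 1. Introduction

AdaBoost (Freund & Schapire, 1997) reaches zero training error in $O(T)$ iterations if a base classifier with edge $\rho$ is available for every weighting of the data. When the base classifiers fall into $M$ subsets, for example one per feature, a full search costs $M$ calls to the base learner per iteration, and $O(MT)$ in total.

Several methods search fewer subsets. LazyBoost (Escudero et al., 2000) draws them uniformly. Busa-Fekete & Kégl (2009) select them with the deterministic bandit algorithm UCB, which works well in experiments but comes with no convergence guarantee. Busa-Fekete & Kégl (2010) obtain a guarantee by switching to the randomized algorithm Exp3.P. They also suggest selection rules that look at the current weights.

Their theorem assumes that a single subset always provides the edge. Under this assumption one can simply stay with a subset until it fails, and then discard it. So the theorem does not tell us whether the switch to a randomized bandit was necessary. We answer this question by letting $k$ unknown subsets share the work: $k=1$ is their assumption, and $k=M$ is ordinary weak learnability. Table 1 summarizes the results.

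*Table 1.* Worst-case number of calls for fixed $k$, small $\rho$, and large $n$. The last entry is tight up to a factor of order $(\log\frac1\rho)^{1/k}$.

| booster / base learner | $k=1$ | $k\ge2$ |
|---|---|---|
| randomized / arbitrary | $O(T+M)$ | $O(T+M\log M)$ |
| deterministic / arbitrary | $\Theta(T+M)$ | $\Theta(T+MT^{1-1/k})$ |
| deterministic / exact | $\Theta(T+M)$ | $T+M(\log n)^{1-1/k}/\rho$ |

The closest earlier work is in convex optimization. Woodworth & Srebro (2016) show that deterministic methods need $\Omega(M/\epsilon)$ calls to minimize an average of $M$ Lipschitz convex functions on a Euclidean ball. Each link of their hard instance involves half of the components, and their matching algorithm needs proximal oracles, which a base learner does not provide. We borrow their idea of an adversary that works in rounds, but in our instance as few as two subsets suffice for weak learning. For the maximum of $M$ convex functions, Carmon et al. (2021; 2024), Asi et al. (2021), and Gladin et al. (2026) avoid full scans by random sampling. We know of no published deterministic booster that improves on $O(MT)$ for general base classes with $k\ge2$, and of no published lower bound that separates deterministic from randomized subset selection.

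Section 2 sets up the model. Section 3 gives the algorithms and settles the case of arbitrary base learners. Section 4 contains our main result, the lower bound for exact base learners.

## 2. Boosting over subsets

We identify a base classifier with the vector $h\in\{\pm1\}^n$ whose $i$th entry is $+1$ when example $i$ is classified correctly. For AdaBoost.MH, the coordinates are the example–label pairs. A *weighting* is a probability vector $w$, and the *edge* of $h$ is $\langle w,h\rangle$. The subsets $\mathcal H_1,\dots,\mathcal H_M$ are closed under negation and may overlap.

A *base learner* is a fixed map $\mathrm{Base}(j,w)\in\mathcal H_j$. It is *exact* if it always attains $\gamma_j(w)=\max_{h\in\mathcal H_j}\langle w,h\rangle$. Our weak-learning condition is that there is a set $I$ of at most $k$ indices such that
$$\max_{j\in I}\,\langle w,\mathrm{Base}(j,w)\rangle\ge\rho\quad\text{for every weighting }w.\tag{1}$$

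A *booster* knows $n,M,k,\rho$, but neither $I$ nor the subsets. It calls the base learner on adaptively chosen pairs $(j,w)$. It must output a linear combination of the returned classifiers with zero training error, that is, with all entries positive. We count only the calls. Throughout, $\rho\le1/4$, $n\ge1/\rho$, and $k\le M$. Recall that more than $2T$ AdaBoost updates with edge at least $\rho$ give zero training error.

### 2.1. Two preliminary lemmas

The first lemma is a standard covering design.

**Lemma 1.** *For every real $G\ge1$ there are at most $G$ subsets of $\{1,\dots,M\}$, called candidates, each of size at most $k+6MG^{-1/k}$, such that every set of at most $k$ indices lies in a candidate.*

*Proof.* Split the indices as evenly as possible into $g=\max(k,\lfloor kG^{1/k}/e\rfloor)$ groups, and take all unions of $k$ groups. Either $g=k$, or $\binom gk\le(eg/k)^k\le G$. The size bound follows from $g\ge kG^{1/k}/(2e)$. □

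The second lemma is a form of the known bound on the length of a vote (Freund, 1995; Klein & Young, 2015).

**Lemma 2.** *If $\rho$ is small enough and $n\ge\rho^{-30}$, there is a class $\mathcal H^*$ that provides edge $\rho$ for every weighting, and in which no linear combination of $T_0=\lfloor T/16\rfloor$ members has zero training error.*

*Proof.* Take $d=\lceil4T\rceil$ vectors with independent $\pm1$ entries of mean $2\rho$, together with their negatives. By Hoeffding's inequality, with probability at least $1-1/n$ the average of the $d$ vectors has all entries at least $\rho$. This gives the edge.

Each example is a random point $x\in\{\pm1\}^d$. If $\alpha$ has at most $T_0$ nonzero entries, the halfspace $\langle\alpha,x\rangle\le0$ has probability at least $1/2$ under the uniform distribution. By Cauchy–Schwarz, applied to the likelihood ratio on these entries, its actual probability is at least $\frac14(1-4\rho^2)^{T_0}\ge\frac14n^{-1/2}$.

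In a range space of VC dimension $d$, a sample of size $O(\frac d\epsilon\log\frac d\epsilon)$ meets every range of measure at least $\epsilon$, with probability at least $1/2$ (Haussler & Welzl, 1987). So with this probability the $n$ examples meet all of these halfspaces. □

## 3. Selecting subsets with and without randomization

### 3.1. The adversarial bandit

The argument of Busa-Fekete & Kégl (2010) extends directly to condition (1). Run Exp3.P (Auer et al., 2002) with reward $1$ when the returned edge is at least $\rho$ and $0$ otherwise, and make an AdaBoost update for each reward. In $N$ iterations some arm in $I$ is offered a total reward of at least $N/k$.

With probability $1-\delta$, the regret of suitably tuned Exp3.P against an adaptive adversary is at most $5.15\sqrt{NM\log(M/\delta)}$ (Bubeck & Cesa-Bianchi, 2012, Theorem 3.2). Hence
$$N=O\big(kT+k^2M\log(M/\delta)\big)\tag{2}$$
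calls suffice. This is the benchmark for deterministic boosters.

### 3.2. Deterministic selection with an arbitrary base learner

**Theorem 1.** *Under (1), a deterministic booster reaches zero training error with $O(kT+MT^{1-1/k})$ calls. Under the assumptions of Lemma 2, every deterministic booster needs $\Omega(kT+MT^{1-1/k})$ calls for some base learner satisfying (1). The constants are absolute.*

*Proof.* Apply Lemma 1 with $G=T$. Call all subsets of the current candidate on the current AdaBoost weighting. If an edge of at least $\rho$ appears, make an update. Otherwise the candidate does not contain $I$, so move to the next one. There are at most $3T+1$ such scans, which proves the upper bound.

For the lower bound, let every $\mathcal H_j$ be $\mathcal H^*$, fix $h_0\in\mathcal H^*$, and put
$$s=\max\big(k-1,\lfloor M(3T_0)^{-1/k}\rfloor\big),\qquad N=(T_0-1)(s+1).$$
Simulate $N$ calls. For each $w$, let $S_w$ consist of the first $s$ distinct indices called with $w$, or all of them if there are fewer. These return $h_0$. Every other index returns one fixed best classifier for $w$. The booster sees at most $1+N/(s+1)=T_0$ classifiers, so it cannot finish.

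Condition (1) holds for any $k$-set $I$ that is contained in no $S_w$. If $s<k$, every $k$-set qualifies. Otherwise the number of excluded sets is at most
$$\sum_w\binom{|S_w|}k\le\frac Ns\binom sk\le2T_0\Big(\frac sM\Big)^k\binom Mk<\binom Mk.\qquad\square$$

### 3.3. A deterministic booster for exact base learners

With an exact base learner, each $\gamma_j$ is convex and $1$-Lipschitz in $\ell_1$. To discard a candidate, its subsets then need not all fail on the same weighting. It is enough that the *averages* of the weightings on which they fail are close to each other. We choose the weightings and the order of the calls to make this happen.

As in totally corrective boosting (Warmuth et al., 2006), we keep some of the returned classifiers and maintain the polytope of weightings
$$Q=\{w:\langle w,h\rangle\le\rho/2\text{ for every kept }h\}.$$
Once $Q$ is empty, the minimax theorem gives a convex combination of kept classifiers with all entries above $\rho/2$, and we are done.

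Let $R(w)=\sum_iw_i\log(nw_i)$, which lies in $[0,\log n]$. If $F$ is $256R$ plus a linear function and $\tilde w$ minimizes $F$ over $Q$, the Pythagorean inequality (Csiszár, 1975) and Pinsker's inequality give
$$F(w)-F(\tilde w)\ge256\,\mathrm{KL}(w\|\tilde w)\ge128\|w-\tilde w\|_1^2\qquad(w\in Q).\tag{3}$$

The procedure Test (Figure 1) receives $m\le\lceil1/\rho\rceil$ classes $\mathcal G_1,\dots,\mathcal G_m$. A vector $Y_j\in\mathbb R^n$ accumulates the deviation of the weightings on which $\mathcal G_j$ failed from a common average. Define
$$\psi_j(Y,w)=\sum_i\sqrt{Y_{j,i}^2+w_i^2},\qquad\Psi(Y,w)=\log\sum_je^{\psi_j(Y,w)}.$$
Each pass starts from a weighting $w_0$ and uses the following quantities.

- The probabilities $\pi_j$ are proportional to $e^{\psi_j(Y,w_0)}$.
- The pair $(u_{j,i},g_{j,i})$ is the unit vector in the direction $(Y_{j,i},w_{0,i})$, or zero if that vector is zero. We put $\bar u=\sum_j\pi_ju_j$ and $g=\sum_j\pi_jg_j$.
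- We put $L(w)=256R(w)-\langle g,w\rangle$, and $w(S)$ is the minimizer of $L(w)+\langle S,w\rangle$ over the *current* $Q$.
- Class $j$ gets $n_j=\lceil\pi_j/\rho\rceil$ *tickets*, each carrying the vector $d=(\pi_j/n_j)(u_j-\bar u)$.

The ticket vectors sum to zero, and $\sum\|d\|_\infty^2\le4\rho$.

```
Test(G_1, ..., G_m)
 1  Y_1, ..., Y_m ← 0
 2  for B ← 1, 2, ...                                  ▷ one pass
 3      w_0 ← argmin over Q of 256 R(w) − Ψ(Y, w)
 4      compute π, L and the tickets;  S ← 0
 5      while unused tickets remain
 6          use a ticket (j, d) maximizing <d, w(8S) − w(0)>;  S ← S + d
 7          while the best h in G_j for w(0) has edge > 3ρ/4
 8              keep h;  if Q is empty, return "done"
 9          record w(0) on the ticket
10      z_j ← mean of the weightings recorded for class j  (all j)
11      z ← Σ_j π_j z_j;   Y_j ← Y_j + z_j − z             (all j)
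12      if max_j ||Y_j||_1 < Bρ/4, return "discard"
```
*Figure 1.* The procedure Test. The polytope $Q$ persists between runs.

Coupling the entropy with a second variable in Line 3 is inspired by Sherman's (2017) area-convex regularizer. Ordering centered vectors so that they cancel is the idea behind herding-based orderings (Lu et al., 2022), although Line 6 uses a different rule.

### 3.4. A weak-to-strong-learning result

**Theorem 2.** *Under (1), with an exact base learner, a deterministic booster reaches zero training error with*
$$O\Big(T+\frac{k\log n}\rho+\frac M\rho(\log n)^{1-1/k}\big(\log\tfrac1\rho\big)^{1/k}\Big)$$
*calls. The constant is absolute.*

*Proof.* We analyze one completed pass, then one run of Test, and then the booster.

**One pass.** The vector $g$ is a subgradient of the convex function $\Psi(Y,\cdot)$ at $w_0$. By Line 3, $w_0$ therefore also minimizes $L$ over $Q$. Let $Y'$ and $w'$ be the values that $Y$ and $w_0$ would have in the next pass, and put $\Delta=L(w')-L(w_0)$.

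Let $d_t$ be the $t$th ticket vector. Let $w_t$ and $w_t^*$ be $w(0)$ and $w(8S)$ after that ticket has been processed, and let $F_t$ be the minimum value attained by $w^*_t$. Since $Q$ only shrinks, $L(w_t)\le L(w')$ for all $t$.

Adding the two optimality inequalities gives $\langle S,w(8S)-w(0)\rangle\le0$. The unused ticket vectors sum to $-S$, so Line 6 ensures $\langle d_t,w_{t-1}\rangle\le\langle d_t,w^*_{t-1}\rangle$. By (3),
$$F_t-F_{t-1}\ge128\|w_t^*-w_{t-1}^*\|_1^2+8\langle d_t,w_t^*\rangle\ge8\langle d_t,w_{t-1}\rangle-\tfrac18\|d_t\|_\infty^2,$$
and also
$$\langle d_t,w_t-w_{t-1}\rangle\le\tfrac18\big(L(w_t)-L(w_{t-1})\big)+\tfrac1{64}\|d_t\|_\infty^2.$$
As $S=0$ at both ends of the pass, the total increase of $F_t$ is at most $\Delta$. Summing over the tickets gives
$$\sum_j\pi_j\langle u_j,z_j-z\rangle=\sum_t\langle d_t,w_t\rangle\le\frac\Delta4+\frac\rho8.\tag{4}$$

Next we bound the change in $\Psi$. By (3) and convexity, each of $z_j,z,w'$ has divergence at most $\theta=\Delta/256$ from $w_0$. In particular, they vanish wherever $w_0$ does. For $x,\delta\in\mathbb R^2$ with $\|x\|\ge a>0$,
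$$\|x+\delta\|-\|x\|-\frac{\langle x,\delta\rangle}{\|x\|}\le\min\Big(\frac{\|\delta\|^2}{2a},2\|\delta\|\Big)\le3\beta(\|\delta\|),\qquad\beta(t)=\frac{t^2}{2a+t}.$$
The function $\beta$ is increasing, $\beta(t_1+t_2+t_3)\le3\sum_l\beta(t_l)$, and $\beta(|a'-a|)\le2(\sqrt{a'}-\sqrt a)^2$ for $a'\ge0$.

Apply these facts in coordinate $i$, with $a=w_{0,i}$ and $\|\delta\|\le|z_{j,i}-a|+|z_i-a|+|w'_i-a|$. Since $\sum_i(\sqrt{p_i}-\sqrt{w_{0,i}})^2\le\mathrm{KL}(p\|w_0)$ for every weighting $p$, we get
$$\psi_j(Y',w')\le\psi_j(Y,w_0)+\ell_j+54\theta,\qquad\ell_j=\langle u_j,z_j-z\rangle+\langle g_j,w'-w_0\rangle.$$
Pinsker's inequality gives $|\ell_j|\le3\sqrt{2\theta}$. By Hoeffding's lemma,
$$\Psi(Y',w')\le\Psi(Y,w_0)+\sum_j\pi_j\ell_j+63\theta.$$
Together with (4), this shows that the minimum value in Line 3 increases by at least $\Delta/2-\rho/8$ in the pass.

**One run.** Let $\Phi$ and $\Phi'$ be $\min_QR$ at the start of the run and after its last completed pass. Put $E=256(\Phi'-\Phi)+1+\log m$. The minimum in Line 3 starts at $256\Phi-1-\log m$, and after any completed pass it is at most $256\Phi'-\max_j\|Y_j\|_1$. After $B$ passes we thus have
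$$\tfrac12\sum\Delta+\max_j\|Y_j\|_1\le E+B\rho/8.$$
By Line 12 there are at most $8E/\rho+1$ completed passes, and so $\sum\Delta=O(E)$.

A pass has at most $m+1/\rho$ tickets. Each kept classifier moves $w(0)$ by at least $\rho/4$ in $\ell_1$, and so raises $\min_QL$ by at least $8\rho^2$. The completed passes therefore search the classes $O(E/\rho^2)$ times. A pass that ends with "done" searches them $O(T)$ times, because the range of $L$ is $O(\log n)$.

Suppose that Test returns "discard", and let $\hat w$ be the mean of $z$ over the passes. For each $j$, it is at distance less than $\rho/4$ from the mean of $z_j$, on which $\mathcal G_j$ has best edge at most $3\rho/4$ by convexity. So no class attains edge $\rho$ on $\hat w$.

**The booster.** Apply Lemma 1 with $G=\log n/\log\frac1\rho$. For each candidate in turn, split it evenly into $\lceil1/\rho\rceil$ blocks, omitting empty ones. Run Test with $\mathcal G_j$ the union of the subsets in block $j$. A candidate containing $I$ cannot be discarded, so some run returns "done".

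The values of $E$ sum to $O(\log n+G\log\frac1\rho)=O(\log n)$. Hence blocks are searched $O(T)$ times in total, and each search costs at most $1+\rho(k+6MG^{-1/k})$ calls. □

**Remark 1** For $k=M$ the bound is $O(T+\rho MT)$. Under ordinary weak learnability, up to $1/\rho$ subsets can thus be boosted deterministically for the price of one, up to a constant.

**Remark 2** For $k=2$, Theorem 1 gives the slightly better bound $O(T+M\sqrt{\log n}/\rho)$.

## 4. A lower bound for exact base learners

**Theorem 3.** *For every $k\ge2$ there are $c_k,\rho_k>0$ with the following property. Let $M\ge k$, $\rho\le\rho_k$, and $n\ge(M/\rho)^{30}$. For every deterministic booster there are subsets and an exact base learner satisfying (1) on which it makes at least*
$$c_k\Big(T+\frac{M(\log n)^{1-1/k}}{\rho\,\Lambda}\Big)$$
*calls, where $\Lambda=1$ for $k\ge3$ and $\Lambda=\sqrt{\log(1/\rho)}$ for $k=2$.*

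The adversary maintains a weighting on which every returned classifier has edge zero, and moves it like a Brownian path. A subset is only committed to being useless at those points of the path at which it was called. Afterwards we find $k$ subsets whose calls were rarely close together in time, and show that they cannot all be useless on one weighting. The proof takes the rest of this section.

### 4.1. The adversary

There are $P$ phases of $J$ rounds, and each round has $s$ calls, where
$$\kappa=2^{27},\quad P=\Big\lfloor\frac{\log n}{2\log\kappa}\Big\rfloor,\quad J=\big\lfloor(2^{18}k^2\rho)^{-2}\big\rfloor,\quad s=\Big\lfloor\frac M{5\sqrt J(\lambda P)^{1/k}}\Big\rfloor.$$
Here $\lambda=2$ for $k\ge3$, and $\lambda=\log_2(2J)$ for $k=2$.

Lemma 2 already forces $\Omega(T)$ calls. If $s=0$, the claimed bound is $O(T)$ for fixed $k$, and we are done. Otherwise it suffices to show that $N=PJs$ calls are not enough. If the booster stops earlier, we append arbitrary calls.

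Put $Z=30N^3$ and $e_q=2Z(N-q+1)$ for $0\le q\le N$. Since $N\le n^{1/15}\log n$, we can make $N^5n^{-1/2}$ as small as we wish by decreasing $\rho_k$. We use repeatedly that a vertex of a box cut by at most $Z$ linear equations has all but $Z$ coordinates at their bounds, as in Beck & Fiala (1981).

Phase $p$ has a base weighting $\nu=\nu_p$ with $\|\nu\|_\infty\le\kappa^{p-1}/n\le n^{-1/2}$, and $\nu_1$ is uniform. We write $\mathbb E$ for expectation under $\nu$, and multiply vectors entrywise. The phase builds a list of *basis vectors*, starting with the constant vector $1$. It also maintains a vector $f$ in their span, starting with $f=1$. Call $q$ creates a classifier $h_q$. The invariant is
$$0\le f\le2,\qquad\mathbb Ef=1,\qquad\mathbb E[fh_q]=0\ \text{ for all }h_q\text{ created so far}.\tag{5}$$

A vector is *admissible* if it is orthogonal under $\mathbb E$ to all created classifiers and to all products of three current basis vectors, with repetitions allowed. In particular, it is orthogonal to each basis vector. Adding an admissible vector to $f$ preserves the equalities in (5). A phase has at most $3N$ basis vectors, so every system below has at most $Z$ equations.

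**Starting round $r$ of a phase.** Let $\eta=1/(4\sqrt J)$ and $F=\eta(v_1+\dots+v_{r-1})$. Choose a vertex $v_r$ of the polytope of admissible $v\in[-1,1]^n$ that vanish wherever $|F|>1/2$. Append $v_r$ to the basis, and add $\eta v_r$ to $f$.

Orthogonality gives $\mathbb EF^2\le1/16$, so $\nu\{|F|>1/2\}\le1/4$. Hence $\mathbb Ev_r^2\ge3/4-Zn^{-1/2}\ge1/2$. Also, $|F|\le3/4$ throughout the phase.

**Answering call $q$, made on $(j,w)$.** Let $\mu_q=f\nu$. Let $U_j$ be the span of the $\mu_{q'}$ over all calls $q'\le q$ made to subset $j$, and put
$$X_j=[-\tfrac12,\tfrac12]^n\cap U_j^\perp,\qquad K_q=X_j+e_qB_1.$$
Here $B_1$ is the $\ell_1$ unit ball, and $\perp$ refers to the standard inner product.

Let $h^\circ$ maximize $\langle w,\cdot\rangle$ over $[-1,1]^n\cap K_q$. By linear programming duality, $w=b+a_q$, where $h^\circ$ maximizes $\langle b,\cdot\rangle$ over the cube and $\langle a_q,\cdot\rangle$ over $K_q$. So $h^\circ$ also maximizes $\langle w,\cdot\rangle$ over the larger symmetric set
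$$\mathcal C_q=[-1,1]^n\cap(K_q+a_q^\perp).$$

Consider the polytope of admissible $z$ with $h^\circ+z\in[-1,1]^n$ and $z\perp a_1,\dots,a_q$. It contains $0$. Take a vertex $z$ maximizing $\langle w,z\rangle$, and raise the at most $Z$ fractional entries of $h^\circ+z$ to $+1$. The result is $h_q$. Since $w\ge0$, it satisfies
$$\langle w,h_q\rangle\ge\max_{h\in\mathcal C_q}\langle w,h\rangle,\qquad h_q=x+z+d\ \text{ with }x\in X_j,\ \|d\|_1\le e_{q-1}.\tag{6}$$
Append $h_q$ and $-h_q$ to $\mathcal H_j$, and return the earliest member of $\mathcal H_j$ with the largest edge.

We now restore (5). Both $x$ and $z$ are orthogonal to $\mu_q$, so $|\mathbb E[fh_q]|\le2e_0n^{-1/2}$. Moreover,
$$\mathbb E[zh_q]=\mathbb E[1-xh_q-dh_q]\ge\tfrac12-e_0n^{-1/2}\ge\tfrac14.$$
Subtract from $f$ the multiple of $z$ that makes $\mathbb E[fh_q]=0$, and append $z/2$ to the basis. Note that $|z/2|\le1$ and $\mathbb E(z/2)^2\ge1/64$. Together, all these corrections change an entry of $f$ by at most $16Ne_0n^{-1/2}\le1/4$. So $0\le f\le2$ is preserved.

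**Ending the phase.** Choose a vertex $\chi$ of
$$\{\chi\in[0,\kappa]^n:\mathbb E\chi=1,\ \mathbb E[\chi h_q]=0\text{ for all created }h_q\},$$
which contains $f$. Set $\nu_{p+1}=\chi\nu_p$. The supports $A_p$ of the $\nu_p$ are nested, and
$$\nu_p(A_{p+1})\le1/\kappa+Zn^{-1/2}\le2/\kappa.\tag{7}$$

**Completing the subsets.** From now on $U_j$ and $X_j$ have their final values. Append to $\mathcal H_j$ all sign vectors in $X_j+\{a_1,\dots,a_N\}^\perp+2ZB_1$. The base learner returns the earliest member with the largest edge, so it is exact.

Every member appended to $\mathcal H_j$ after a call $q$ to $j$ lies in $\mathcal C_q$, because $X_j$ only shrinks and the budgets $e_q$ decrease. By (6), this base learner reproduces all our answers. By (5), all returned classifiers have edge zero on one weighting, so no linear combination of them has zero training error.

It remains to verify (1). For every weighting $w$,
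$$\gamma_j(w)\ge\max_{x\in X_j}\langle w,x\rangle=\tfrac12\min_{y\in U_j}\|w-y\|_1.\tag{8}$$
The equality is $\ell_1$–$\ell_\infty$ duality. For the inequality, take a vertex maximizing $\langle w,\cdot\rangle$ over $[-1,1]^n\cap(x+\{a_1,\dots,a_N\}^\perp)$, and raise its fractional entries to $+1$.

### 4.2. The geometry of the weightings

For a vector $g$ in the span of the basis of a phase, let $\sigma(g)$ be the Euclidean norm of its coefficients.

**Lemma 3.** *If $g_p$ lies in the span of the basis of phase $p$ for each $p$, then*
$$\Big\|\sum_pg_p\nu_p\Big\|_1\ge2^{-12}\sum_p\sigma(g_p).$$

*Proof.* Within a phase we use the fourth-moment proof of Khintchine's inequality. The basis vectors are orthogonal and bounded by $1$, and their second moments are at least $1/64$. Thus $\sigma^2/64\le\mathbb Eg^2\le\sigma^2$.

Add the terms of $g$ in order. When a term $c\xi$ is added to a partial sum $S$, admissibility gives $\mathbb E[S^3\xi]=0$. So the fourth moment grows by at most $6c^2\sigma^2+4|c|^3\sigma+c^4\le11c^2\sigma^2$. Hence $\mathbb Eg^4\le11\sigma^4$, and by Hölder's inequality
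$$\mathbb E|g|\ge(\mathbb Eg^2)^{3/2}(\mathbb Eg^4)^{-1/2}\ge2^{-11}\sigma.$$

By (7) and Cauchy–Schwarz, the restriction of $g_p\nu_p$ to $A_{p+1}$ has $\ell_1$ norm at most $2^{-13}\sigma(g_p)$. On $A_p\setminus A_{p+1}$ the terms of later phases vanish. The triangle inequality on these disjoint sets gives the lower bound $\sum_p(2^{-11}-2\cdot2^{-13})\sigma(g_p)$. □

### 4.3. Choosing the cooperating subsets

Number all the rounds consecutively. Let $d_j(r)$ be the distance from round $r$ to the nearest round in which $j$ is called, capped at $\sqrt J$. For an index set $I$, let $D(r)=\max_{j\in I}d_j(r)$.

**Lemma 4.** *There is a set $I$ of at most $k$ indices such that $D(r)>0$ for all $r$, and the sum of $D(r)^{-2}$ over each phase is at most $2$.*

*Proof.* Draw $k$ indices independently and uniformly, and put
$$W=\sum_{r:\,D(r)<\sqrt J}\max(D(r),1)^{-2}.$$
At most $4ys$ subsets are called at distance less than $2y$ from a given round. Summing over the powers of two $y$ with $1\le y\le\sqrt J$, the expectation of $W$ is at most
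$$PJ\sum_yy^{-2}\Big(\frac{4ys}M\Big)^k\le\lambda P\Big(\frac{4s\sqrt J}M\Big)^k<1.$$
Fix a draw with $W<1$. Then $D$ never vanishes, and the rounds with $D(r)=\sqrt J$ contribute at most $1$ per phase. □

### 4.4. Verifying the weak-learning condition

Take $I$ from Lemma 4, and put $\varphi_j(r)=d_j(r)/\sum_{i\in I}d_i(r)$ for $j\in I$. These numbers sum to $1$, and $\varphi_j(r)=0$ if $j$ is called in round $r$. Each $d_j$ is $1$-Lipschitz, so
$$|\varphi_j(r)-\varphi_j(r-1)|\le(k+1)/D(r).\tag{9}$$

Let $w$ be a weighting, and suppose that vectors $y_j\in U_j$ satisfy $\|w-y_j\|_1\le\epsilon$ for all $j\in I$. Write $y_j=\sum_q\alpha_q\mu_q$, summing over the calls to $j$. Grouping the terms by phase gives $y_j=\sum_pg_{j,p}\nu_p$. Fix $j_0\in I$.

Consider one phase $p$, and number its rounds $1,\dots,J$. Let $C_j(r)$ be the sum of the $\alpha_q$ over the calls to $j$ in rounds $r,\dots,J$, with $C_j(J+1)=0$. In $g_{j,p}$, the coefficient of $1$ is $C_j(1)$ and the coefficient of $v_r$ is $\eta C_j(r)$.

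The function $C_j$ changes only at rounds in which $j$ is called, so $\varphi_j(r)\big(C_j(r)-C_j(r+1)\big)=0$. With $E_j=C_{j_0}-C_j$, it follows that
$$\begin{aligned}C_{j_0}(1)&=\sum_{j\in I}\sum_{r=1}^J\varphi_j(r)\big(E_j(r)-E_j(r+1)\big)\\&=\sum_{j\in I}\Big(\varphi_j(1)E_j(1)+\sum_{r=2}^J\big(\varphi_j(r)-\varphi_j(r-1)\big)E_j(r)\Big).\end{aligned}$$
By Cauchy–Schwarz, (9), and Lemma 4,
$$\begin{aligned}C_{j_0}(1)&\le\sqrt{1+2(k+1)^2\eta^{-2}}\,\sum_{j\in I}\sigma(g_{j_0,p}-g_{j,p})\\&\le9k\sqrt J\sum_{j\in I}\sigma(g_{j_0,p}-g_{j,p}).\end{aligned}$$

Now sum over the phases. The left sides add up to the sum of the entries of $y_{j_0}$, which is at least $1-\epsilon$. Lemma 3, applied to $y_{j_0}-y_j$, bounds the right sides, and we obtain
$$1-\epsilon\le9k^2\sqrt J\cdot2^{12}\cdot2\epsilon.$$
Thus $\epsilon\ge2^{-17}/(k^2\sqrt J)\ge2\rho$. By (8), $\max_{j\in I}\gamma_j(w)\ge\rho$ for every $w$. This is condition (1), and Theorem 3 is proved. □

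**Remark 3** Theorem 3 applies to UCB and UCBV with deterministic tie-breaking, whatever reward they use. It also applies to every deterministic policy that observes the weights, and to every reweighting rule. For $k=2$ and $M\approx T$, all of them need about $T^{3/2}$ calls in the worst case, up to logarithms, while (2) is $O(T\log T)$.

**Remark 4** For $k=1$, the lower bound $\Omega(T+M)$ in Table 1 is immediate. Lemma 2 gives the first term. For the second, let every subset except the one called last contain only one imperfect classifier and its imperfect negative.

## 5. Discussion and Conclusions

Among fixed values of $k$, the assumption of Busa-Fekete & Kégl (2010) is the only one under which a deterministic booster can match an adversarial bandit. Going from one useful subset to two raises the deterministic cost per subset from a constant to about $\sqrt T$, while the randomized cost stays at most logarithmic. For $k=2$, an exact base learner saves at most a factor of order $\sqrt{\log(1/\rho)}$ over an arbitrary one. For $k\ge3$ it saves a factor of about $\rho^{-(1-2/k)}$.

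These are worst-case statements about calls, and we have run no experiments. The classes of Theorem 3 are not decision stumps, its constants are poor, and Test solves optimization problems between calls. Two questions remain open. The first is to close the gap of $(\log\frac1\rho)^{1/k}$. The second is how many random bits a booster needs in order to escape Theorem 3.
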